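# The Fraction of Byzantine Broadcast Capacity Achievable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine broadcast (BB) lets the fault-free nodes of a network agree on the input of a source, although up to $f$ of the $n$ nodes deviate arbitrarily. Consider synchronous networks with link capacities, $n\ge 3f+1$, and connectivity at least $2f+1$. In such networks the NAB algorithm of Liang and Vaidya achieves a third of the capacity of error-free BB, but its analysis does not charge for computation. We ask what fraction can be guaranteed when the input length and the total computation are polynomial in the size of the network, with capacities written in unary.

We give a deterministic error-free algorithm that achieves a fraction $(1-\varepsilon)/(2f+2)$ of the capacity. The exponent of $f$ is optimal unless $k$-Clique has a randomized fixed-parameter algorithm. Under that assumption, no error-free polynomial-time algorithm guarantees a fraction $n^{-\alpha}$ for any constant $\alpha<1$, even in complete networks with two link capacities.

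Either of two relaxations removes this obstruction. Given one number describing the network, our algorithm achieves a fraction $(1-\varepsilon)/2$ without error. A randomized version with error probability $2^{-\lambda}$ achieves a fraction $1-\varepsilon$ with no such help, in time polynomial also in $\lambda$.

## 1 Introduction

Byzantine broadcast [17] is a basic step in replicating data among nodes that may be compromised. For long inputs, its speed is limited by the link capacities. Liang and Vaidya [14] defined the *capacity* of BB in a network and designed an algorithm, NAB, that achieves a constant fraction of it in every network.

Three steps of NAB range over exponentially many sets of potentially faulty nodes:

- choosing the rate of its equality check;
- certifying its coding matrices;
- deciding which nodes are provably faulty.

This paper asks whether a constant fraction of capacity can be had without such a search. We show that the last two searches can be eliminated. Under a standard complexity assumption, no error-free algorithm, however designed, can avoid a superpolynomial cost corresponding to the first.

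**Prior Work:** NAB achieves $1/3$ of the capacity, and $1/2$ under an additional condition [14]. This is the best published guarantee for arbitrary networks that we know of. Work on long-message agreement such as [5] counts total communication and does not account for individual link capacities. We know of no earlier study of the computation needed to approach the capacity.

The parameter of NAB's equality check is a minimum cut after deletion of $f$ nodes. Bonnet and Cabello [3] proved that computing such a cut is NP-hard. For the version with two terminals, Chuzhoy et al. [8] gave an $O(f)$-approximation and a bicriteria approximation. They, and Chestnut and Zenklusen [7] for flow interdiction, also gave reductions from Densest $k$-Subgraph. These reductions do not yield the exponent we need, so Appendix D contains a self-contained one. Other borrowed techniques are credited where they are used.

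**Main contributions:**

1. We give a deterministic, error-free, polynomial-time algorithm, PNAB, that achieves a fraction $(1-\varepsilon)/(2f+2)$ of capacity (Theorem 3).
2. We show that no error-free polynomial-time algorithm guarantees a fraction $n^{-\alpha}$ with $\alpha<1$, unless $k$-Clique has a randomized fixed-parameter algorithm (Theorem 5). Since $f<n$, this determines the optimal exponent of $f$.
3. We locate the difficulty. Given one cut value, PNAB achieves $(1-\varepsilon)/2$ of capacity (Theorem 2). With a small probability of error, it achieves $1-\varepsilon$ of capacity unaided (Theorem 4). It does so although the capacity is itself hard to approximate, under the same assumption.

The nodes are $1,\dots,n$, with $n\ge2$. Node 1 is the source and holds an $L$-bit input. A BB algorithm must satisfy three conditions.

- **Termination:** each fault-free node outputs $L$ bits.
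- **Agreement:** these outputs are equal.
- **Validity:** they equal the input if the source is fault-free.

**Failure Model:** An adversary corrupts at most $f$ nodes during the execution and controls them completely. It knows the input, all messages, and all coins tossed so far, but not future coins. A node is *fault-free* if it is never corrupted. The *error probability* of an algorithm is the largest probability, over inputs and adversaries, that agreement or validity fails.

**Network Model:** The network is a directed graph $G=(V,E)$ known to all nodes. Time is divided into slots, and link $e$ carries $z_e$ bits per slot, where $z_e$ is a positive integer. Missing bits take a default value. We assume that $n\ge3f+1$ and that there are $2f+1$ internally disjoint directed paths from each node to each other node. The *size* of the network is $Z=\sum_e z_e$.

### Rate, Capacity and Polynomial Time

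The *rate* of an algorithm is $L/t$, where $t$ is its worst-case number of slots. The capacity $C_{BB}$ is the supremum of the rates of deterministic error-free algorithms, over all $L$. This is the definition of [14], with a batch of instances regarded as one input.

> A **polynomial-time BB algorithm** is a single program that, given $G$ and $f$, chooses an input length $L$ and performs BB on $L$ bits. The length $L$, the number of slots, and the computation at each node are bounded by a polynomial in $Z$.

The bound on $L$ is essential to the question, since an exponentially long input can pay for any exhaustive search.

We use three network parameters. A *separation* is a partition $(A,S,F)$ of $V$ with $A,S\ne\emptyset$ and $|F|\le f$. Let $z(A,S)$ be the total capacity of the links between $A$ and $S$, in both directions, and put
$$U=\min_{(A,S,F)}z(A,S).$$

For a partition $\mathcal P$ of $V\setminus F$ into at least two parts, let $z(\mathcal P)$ be the total capacity of the links joining different parts. Put
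$$\sigma^*=\min_{|F|\le f}\ \min_{\mathcal P}\ \frac{z(\mathcal P)}{|\mathcal P|-1}.$$
Every part has boundary at least $U$, so $\sigma^*\ge U/2$. Also $\sigma^*\ge1$, because $G-F$ is connected.

A set of at most $f$ nodes *explains* $W\subseteq E$ if it contains an end of every link in $W$. Put
$$\gamma^*=\min_{W,\,j}\ \mathrm{MINCUT}(G-W,1,j).$$
Here $j\neq1$, and $W$ ranges over the sets of links that have an explanation avoiding node 1 and an explanation avoiding $j$.

In the notation of [14], $U=2\rho^*$, and $\gamma^*$ is the parameter constructed in Appendix E there. That construction also deletes the nodes lying in every explanation of $W$. Adding their links to $W$ changes no explanation, so the two minima agree. Theorem 2 of [14] states that
$$C_{BB}\le\min(\gamma^*,U).\tag{1}$$
Since $C_{BB}>0$ and $\gamma^*$ is an integer, $\gamma^*\ge1$.

## 2 Algorithm Overview

PNAB sends the input in *generations* and, like NAB, uses dispute control [2]. Control messages go by a *default broadcast*: the algorithm of [9], with each message routed over $2f+1$ disjoint paths as in [10]. This is deterministic and error-free, and it uses polynomial computation. For a polynomial $\Pi=\Pi(n)$, it lets all nodes broadcast $\ell$ bits each in $\ell\Pi$ slots. It always runs on the whole of $G$.

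The nodes maintain a set $\Phi$ of *marked* nodes and a set $D$ of *disputed* pairs. Both are initially empty, and they satisfy the following invariant.

- **(I)** All fault-free nodes hold the same $\Phi$ and $D$. Every marked node is faulty, and every pair in $D$ contains a faulty node.

The current graph $G'$ is obtained from $G$ by deleting the marked nodes and the links joining disputed pairs. By (I), it contains all fault-free nodes and all links between them. Each generation has up to three phases.

### Phase 1: Pruning

Finding every node that lies in all explanations of $D$ is a vertex cover problem. PNAB examines only the disputes that cross one minimum cut, and these form a bipartite graph. Each node performs the following steps locally.

1. If $1\in\Phi$, output a default $L$-bit value and halt.
2. Compute $\gamma'=\min_{j\ne1}\mathrm{MINCUT}(G',1,j)$ over the nodes of $G'$. Fix a minimizing $j$ and a minimum cut $(A,S)$ with $1\in A$ and $j\in S$, breaking ties by a common rule. Let $D_0$ be the set of disputed pairs with one node in $A$ and one in $S$.
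3. For $v=1$ and $v=j$, test whether $D_0$ has a vertex cover of size at most $f-|\Phi|$ that avoids $v$. If a test fails, mark that $v$ and return to step 1. Otherwise the phase ends.

**Lemma 1.** *Phase 1 takes polynomial time and preserves (I). Unless it halts the algorithm, it ends with $\gamma'\ge\gamma^*$.*

**Proof:** A cover avoiding $v$ must contain all partners of $v$ in $D_0$. The remaining pairs form a bipartite graph, whose minimum cover is found by matching. Each repetition marks a new node, so there are at most $n$ repetitions. If $v$ is fault-free, the unmarked faulty nodes form a cover that passes the test. Thus only faulty nodes are marked.

Suppose both tests pass, with covers $C_1$ and $C_j$. Let $W$ consist of the links that are incident on $\Phi$ or join a pair in $D_0$. Then $\Phi\cup C_1$ explains $W$ and avoids 1, while $\Phi\cup C_j$ explains $W$ and avoids $j$. The links leaving $A$ in $G-W$ are exactly the links from $A$ to $S$ in $G'$. Hence $\gamma^*\le\gamma'$. ∎

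### Phase 2: Broadcast with Failure Detection

The source sends the next portion of its input by Algorithm 1 below. The last portion is padded with zeros. Each node of $G'$ obtains a copy of the portion and a one-bit flag, and announces the flag by default broadcast. If no flag is raised, every node accepts its copy and Phase 3 is skipped.

### Phase 3: Dispute Control

By default broadcast, every node of $G'$ announces all symbols it sent and received in Algorithm 1. The source also announces its portion of the input.

If the two ends of a link give different accounts of it, their pair is added to $D$. A node is marked if its claimed transmissions or its flag do not follow from its claimed receptions, together with its claimed input in the case of the source. The copies are then discarded, and the next generation starts from the same point of the input.

## 3 Equality Check Algorithm with Parameter $\sigma$

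Let $\sigma$ be a rational number with $1\le\sigma\le\sigma^*$. Let $s,B\ge2$ be integers, chosen in Appendix B. Let $w$ be the least integer with $2^w>Z(s+n)$, and let $\omega$ generate the multiplicative group of $\mathbb F=GF(2^w)$. This field has polynomial size, so it can be constructed by search.

Assign to each link $e$ an interval $I_e$ of $z_es+n$ integers, called its *channels*. The intervals are disjoint and lie in $[0,Z(s+n))$. Each channel carries one symbol of $\mathbb F$ per *round*, so $w(s+n)$ slots suffice for a round.

Put $K=\lfloor s\min(\gamma',\sigma)\rfloor$, and regard the first $z_es$ channels of each link of $G'$ as parallel arcs. Every node has $K$ arc-disjoint paths from the source. By Edmonds' theorem, there are $K$ arc-disjoint spanning trees directed away from the source, and they can be found in polynomial time [16]. Number them $0,\dots,K-1$.

The portion $x$ consists of blocks $X^1,\dots,X^B$, each a polynomial over $\mathbb F$ of degree less than $K$. Set $X^b=0$ for $b\notin\{1,\dots,B\}$. If channel $i$ belongs to tree $a$ and its tail has depth $h$ in that tree, let $T_i^t(x)$ be coefficient $a$ of $X^{t-h}$. If $i$ belongs to no tree, let $T_i^t(x)=0$.

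> **Algorithm 1.** In rounds $t=1,\dots,B+n$, for each channel $i$ of each link $(u,v)$ of $G'$:
>
> 1. Node $u$ uses its own copy to compute and send
> $$T_i^t(x)+X^{t-n}(\omega^i).$$
> 2. Node $v$ subtracts $X^{t-n}(\omega^i)$, computed from its own copy.
> 3. If $T_i^t$ denotes a coefficient of one of $X^1,\dots,X^B$, then $v$ stores the result as its copy of that coefficient. Otherwise $v$ raises its flag if the result is nonzero.

A node at depth $h\ge1$ receives its coefficient of block $b$ in round $b+h-1$ and forwards it in round $b+h$. Since $h<n$, every node has all of block $b$ before round $b+n$. The steps are therefore well defined.

### Salient Feature of the Algorithm

As in [14], checks pass only between neighbors. Here, however, the check on an old block is added to the symbols that deliver newer blocks, so it takes almost no time of its own. The blocks are verified in reverse order, as in backward decoding [18]. The check symbols come from an explicit folded Reed–Solomon code and need no certification.

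### Choice of Parameter $\sigma$

The following is the Lagrangian bound familiar from network interdiction [4, 8]. Write $U(f')$ for the value of $U$ with $f'$ in place of $f$.

**Lemma 2.** *One can compute in polynomial time a number $u\le U$ such that, for all $f'$ with $f\le f'\le n-2$,*
$$u\ge\frac{f'+1-f}{f'+1}\,U(f').$$

**Proof:** Let $\mu(\theta)$ be the minimum of $\theta|F|+z(A,S)$ over all partitions $(A,S,F)$ with $A,S\neq\emptyset$, with no bound on $|F|$. It is computed by one maximum flow for each pair of terminals, giving every other node capacity $\theta$.

Let $u$ be the maximum of $\mu(\theta)-\theta f$ over $\theta=a/b$, with integers $0\le a\le Z$ and $1\le b\le n$. An optimal separation shows that $u\le U$.

Now take $\theta=U(f')/(f'+1)$. A partition with $|F|\le f'$ has $z(A,S)\ge U(f')$, and any other partition has $\theta|F|\ge U(f')$. So $\mu(\theta)\ge U(f')$, which gives the claim. ∎

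Unless a better value is supplied, PNAB uses $\sigma=\max(1,u/2)$, which is at most $\sigma^*$.

### 3.1 Correctness of the Equality Check Algorithm

**Theorem 1.** *Assume (I) and $1\le\sigma\le\sigma^*$. If no fault-free node raises its flag in Algorithm 1, then all fault-free nodes hold the same copy of $x$. If all nodes of $G'$ follow Algorithm 1, then no flag is raised.*

The proof is in Appendix A.

## 4 Correctness of PNAB

If a generation is accepted, the fault-free nodes hold equal copies by Theorem 1. If the source is fault-free, these copies equal its own. If Phase 1 halts the algorithm, the source is faulty and the common default output is correct.

Phase 3 preserves (I), because fault-free nodes give truthful accounts. It also marks a new node or finds a new disputed pair. Otherwise, by induction on rounds, the accounts would describe an execution in which every node followed Algorithm 1 and some flag was raised. That contradicts Theorem 1.

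Phase 3 thus occurs at most $\binom n2+n\le n^2$ times, and PNAB terminates.

## 5 Rate of PNAB and the Limits of Polynomial Time

### 5.1 Lower Bounds on the Rate

Throughout, $0<\varepsilon<1$, and the polynomial bounds depend polynomially on $1/\varepsilon$.

**Theorem 2.** *Given $\sigma$ with $1\le\sigma\le\sigma^*$, PNAB is a deterministic, error-free, polynomial-time algorithm with rate at least $(1-\varepsilon)\min(\gamma^*,\sigma)$. In particular, given the number $U$, it achieves rate at least $(1-\varepsilon)C_{BB}/2$.*

The time count is in Appendix B. The last sentence follows from (1) with $\sigma=\max(1,U/2)$. Appendix C shows that $\min(\gamma^*,\sigma^*)$ is exactly the capacity of linear algorithms, efficient or not.

**Theorem 3.** *Given only $G$, $f$ and $\varepsilon$, PNAB is a deterministic, error-free, polynomial-time algorithm with rate at least*
$$\frac{1-\varepsilon}{2f+2}\,C_{BB}.$$
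*More generally, suppose $G$ meets the standing assumptions for some $f'\ge f$, and let $C_{BB}(f')$ be its capacity for $f'$ faults. Then the rate is at least*
$$(1-\varepsilon)\,\frac{f'+1-f}{2f'+2}\,C_{BB}(f').$$

**Proof:** By (1), $C_{BB}(f')\le U(f')$ and $C_{BB}(f')\le C_{BB}\le\gamma^*$. Apply Theorem 2 with the parameter from Lemma 2. ∎

For example, PNAB tolerates $f$ faults at nearly a quarter of the capacity for $2f$ faults, whenever the latter is defined.

**Theorem 4.** *Given only $G$, $f$, $\varepsilon$ and an integer $\lambda\ge1$, a randomized version of PNAB has error probability at most $2^{-\lambda}$ and rate at least*
$$(1-\varepsilon)\gamma^*\ge(1-\varepsilon)C_{BB}.$$
*It uses $L\le\lambda\cdot\mathrm{poly}(Z,1/\varepsilon)$ and runs in time polynomial in $Z$, $1/\varepsilon$ and $\lambda$.*

This version replaces the equality check by fingerprints; see Appendix B. By Lemma 1, it keeps up with $\gamma^*$ without ever computing it.

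### 5.2 An Upper Bound for Polynomial-Time Algorithms

A *randomized fixed-parameter algorithm* for $k$-Clique decides, with bounded error, whether an $m$-vertex graph has a $k$-clique in time $g(k)m^{O(1)}$, for some computable $g$. That none exists is the randomized form of the hypothesis $\mathrm{FPT}\ne\mathrm W[1]$.

**Theorem 5.** *Let $\alpha,\beta\ge0$ be constants with $\alpha+\beta<1$. Suppose a polynomial-time BB algorithm, possibly randomized, has rate at least $C_{BB}/n^\alpha$ and error probability at most $2^{-4-L/n^\beta}$. Suppose this holds for every $f<n/3$ on every complete network with symmetric capacities in $\{1,n^2\}$. Then $k$-Clique has a randomized fixed-parameter algorithm.*

The theorem covers error-free algorithms, and also algorithms whose error probability is exponentially small in $L$.

The proof, in Appendix D, builds from a graph a network that has a narrow separation if the graph has a $k$-clique, and high capacity otherwise. An algorithm cannot safely be fast in the first case, even when no node misbehaves. In the second case it is required to be fast. Simulating one fault-free execution therefore distinguishes the two cases.

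The same networks show that none of $U$, $\gamma^*$ and $C_{BB}$ can be approximated within $n^\alpha$ in polynomial time, for any constant $\alpha<1$, unless $\mathrm{FPT}=\mathrm W[1]$.

## 6 Conclusion

If $k$-Clique has no randomized fixed-parameter algorithm, error-free BB in polynomial time can guarantee a fraction $\Omega(1/f)$ of capacity, and cannot guarantee a fraction $f^{-\alpha}$ for any constant $\alpha<1$. One supplied cut value restores a constant fraction, and a small error probability restores nearly the full capacity. We have not derived Theorem 5 from an assumption about NP alone, and our bounds leave factors $f^{o(1)}$ undetermined.

# Appendices

## A Proof of Theorem 1

The next lemma uses the folded Wronskian of Guruswami and Kopparty [11]. Chen and Zhang [6] use the same tool for list decoding.

**Lemma 3.** *Let $|F|\le f$ and $K\le s\sigma^*$. Let each node $v\notin F$ hold a polynomial $X_v$ of degree less than $K$. Suppose that $X_u(\omega^i)=X_v(\omega^i)$ for every link $e=(u,v)$ of $G-F$ and every $i\in I_e$. Then all the $X_v$ are equal.*

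**Proof:** Suppose not, and partition $V\setminus F$ by value into $\mathcal P$. The differences $X_u-X_v$ span a space of dimension $d$, where $1\le d\le|\mathcal P|-1<n$. Choose a basis $Q_1,\dots,Q_d$ with distinct degrees, and define
$$\Delta(\zeta)=\det\big[Q_a(\omega^{b-1}\zeta)\big]_{a,b=1}^d .$$

The coefficient of $\zeta^{\sum_a\deg Q_a}$ is the product of the leading coefficients and the Vandermonde determinant of the elements $\omega^{\deg Q_a}$. These elements are distinct, since $K\le sZ$ is less than the order of $\omega$. So $\Delta\ne0$, and $\deg\Delta<dK$.

Let $e=(u,v)$ join different parts, and let $i$ be one of the first $z_es$ elements of $I_e$. The nonzero combination $X_u-X_v$ of the $Q_a$ vanishes at $\omega^i,\dots,\omega^{i+d-1}$. Hence $\Delta(\omega^i)=0$. The number of distinct roots obtained in this way is
$$s\,z(\mathcal P)\ge s\sigma^*(|\mathcal P|-1)\ge Kd,$$
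a contradiction. ∎

Now suppose that no fault-free node raises its flag. Write $x_v=(X_v^1,\dots,X_v^B)$ for the copy held by $v$. Every link $(u,v)$ between fault-free nodes is in $G'$. For each of its channels $i$ and each round $t$,
$$T_i^t(x_u)+X_u^{t-n}(\omega^i)=T_i^t(x_v)+X_v^{t-n}(\omega^i).\tag{2}$$
Indeed, either $v$ defined a coefficient of its copy by this equation, or it checked the equation.

We show by descending induction on $b$ that the fault-free nodes agree on block $b$. They agree on all blocks after $B$, which are zero. Take $t=b+n$ in (2). Depths are less than $n$, so $T_i^t$ involves only blocks after $b$, and these terms cancel. Lemma 3, with $F$ the set of faulty nodes, gives agreement on block $b$.

If all nodes follow the algorithm, induction on rounds shows that every stored coefficient is correct and every check succeeds. ∎

## B Rate of PNAB

### B.1 Proof of Theorem 2

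Put $R=\min(\gamma^*,\sigma)$, so that $1\le R\le Z$. By Lemma 1, $K\ge sR-1\ge(s-1)R$. Each accepted generation therefore carries at least $(s-1)RBw$ bits, including any padding in the last one.

Phase 2 takes
$$t_0=w(s+n)(B+n)+\Pi$$
slots. Choose $s=B=\lceil C(n+\Pi)/\varepsilon\rceil$, with the absolute constant $C$ large enough that
$$t_0\le(1+\varepsilon/2)(s-1)Bw.\tag{3}$$

In Phase 3 each node announces at most $2Zw(s+n)(B+n)$ bits, which takes at most $2Z\Pi t_0$ slots. This happens at most $n^2$ times. With $H=1+n^2(1+2Z\Pi)$, the total number of slots is at most
$$\frac{t_0L}{(s-1)RBw}+Ht_0\le\Big(1+\frac\varepsilon2\Big)\frac LR+2HsBw.$$

Take $L=\lceil4ZHsBw/\varepsilon\rceil$. The total is then at most $(1+\varepsilon)L/R$, so the rate is at least $(1-\varepsilon)R$. All parameters are polynomial in $Z$ and $1/\varepsilon$. The computation consists of flows, matchings, tree packings, field arithmetic and default broadcasts. ∎

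### B.2 Proof of Theorem 4

Choose $s$ as above, and put $B=\lambda s$ and $K=s\gamma'$. Define $L$ by the same formula. Omit the terms $X^{t-n}(\omega^i)$ and the checks from Algorithm 1.

After its last round, each node $v$ of $G'$ regards its copy $x_v$ as a binary polynomial, of degree less than $ZsBw$. It draws $\xi_v$ uniformly from $GF(2^\kappa)$ and announces $(\xi_v,x_v(\xi_v))$ by default broadcast. A node raises its flag if some announced pair disagrees with its own copy.

In Phase 3, these pairs count as transmissions of their senders and as receptions of all nodes. If the accounts are consistent and follow the algorithm, all copies are equal and no flag is raised. So Phase 3 still makes progress and preserves (I), for every outcome of the coins.

An error requires a generation and two uncorrupted nodes $u,v$ such that $x_u\ne x_v$ and $\xi_u$ is a root of $x_u-x_v$. Both copies are fixed before $\xi_u$ is drawn. There are at most $L+n^2$ generations, so the error probability is at most
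$$(L+n^2)\,n^2\,ZsBw\,2^{-\kappa}.$$

This is at most $2^{-\lambda}$ for some $\kappa=O(\lambda w)$. We may take $\kappa$ of the form $2\cdot3^a$, for which $\zeta^\kappa+\zeta^{\kappa/2}+1$ is irreducible over $GF(2)$.

The fingerprints add $2\kappa\Pi=O(\lambda w\Pi)$ slots to $t_0$. Since $sBw=\lambda s^2w$, inequality (3) still holds for large $C$. The count in B.1 now applies with $R=\gamma^*$. ∎

## C Linear Algorithms

Call a deterministic algorithm *linear* if, in executions without faults, the bits on each link are an affine function of the input over $GF(2)$. Nothing is required of other executions. PNAB is linear, since its control messages are constant when there are no faults. The converse below adapts the dimension argument of [1, Proposition 2.5].

**Proposition 1.** *The supremum of the rates of error-free linear algorithms is $\min(\gamma^*,\sigma^*)$.*

**Proof:** By Theorem 2 and (1), it suffices to exclude a rate $L/t>\sigma^*$. Given such a rate, choose $F$ and $\mathcal P$ with $t\,z(\mathcal P)<(|\mathcal P|-1)L$.

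Assign an unknown input $x_P$ to each part $P$. Require each link between parts $P$ and $P'$ to carry the same bits in the fault-free executions on $x_P$ and $x_{P'}$. These are $t\,z(\mathcal P)$ homogeneous linear equations in $|\mathcal P|L$ bits. The solution space has dimension greater than $L$, so in some solution the $x_P$ are not all equal.

Let $F$ behave toward each part $P$ as in the execution on $x_P$. If the source is outside $F$, give it the input of its part. By induction on slots, each part $P$ sees the execution on $x_P$ and outputs $x_P$. This violates agreement. ∎

## D Proof of Theorem 5

Fix an integer $c\ge2$. Logarithms are to base 2. We take $m$ sufficiently large in terms of $c$, and asymptotic notation refers to $m\to\infty$.

### D.1 A family of hash functions

We use the following theorem of Kalev and Ta-Shma [13], which gives a linear counterpart of the lossless expanders of [12].

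> Let $q$ be prime and $15\le r\le d\le q$. Let $\mathcal S$ be a set of polynomials over $GF(q)$ of degree less than $d$. The number of distinct tuples $(t,P(t),P'(t),\dots,P^{(r-1)}(t))$ with $P\in\mathcal S$ and $t\in GF(q)$ is at least
> $$|\mathcal S|\Big(q-\tfrac{d(r+1)}2\,(q|\mathcal S|)^{1/(r+1)}\Big).$$

**Lemma 4.** *Put $\eta=1/\log m$. In time $m^{O(1)}$ one can construct a prime $q=(\log m)^{O(1)}$, an abelian group $\mathbb A$ with $m^c\le|\mathbb A|\le m^{c+o(1)}$, and maps $g_t:\{1,\dots,m\}\to\mathbb A$ for $t\in GF(q)$, with the following property. Every $\mathcal S\subseteq\{1,\dots,m\}\times\mathbb A$ of size at most $m^{c-1}$ satisfies*
$$\sum_{t}\big|\{y+g_t(x):(x,y)\in\mathcal S\}\big|\ge(1-\eta)\,q\,|\mathcal S|.\tag{4}$$

**Proof:** Let $q$ be the least prime that is at least $(\log m)^{6c}$. Put $r=\lceil c\log m/\log q\rceil$ and $d=r+\lceil\log m/\log q\rceil$. For large $m$ we have $15\le r\le d\le q$ and $d(r+1)/2\le\log^2m$.

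Let $\mathbb A$ be the additive group of polynomials of degree less than $r$. Identify $1,\dots,m$ with distinct polynomials of degree less than $d-r$, and define
$$g_t(x)=\zeta^rx(\zeta)\bmod(\zeta-t)^r .$$
Associate with $(x,y)$ the polynomial $P=y+\zeta^rx$. Then $y+g_t(x)=P\bmod(\zeta-t)^r$. This residue determines, and is determined by, $P(t),\dots,P^{(r-1)}(t)$.

Since $|\mathcal S|\le q^{r(1-1/c)}$, we have
$$(q|\mathcal S|)^{1/(r+1)}\le q^{1-1/(2c)}\le q/\log^3m.$$
The quoted theorem gives (4). ∎

### D.2 From cliques to Hall violators

In a bipartite graph with sides $\mathcal L$ and $\mathcal R$, a *violator* is a set $Y\subseteq\mathcal L$ whose neighborhood satisfies $|N(Y)|<|Y|$. The construction below represents a clique by sums that depend on all of its vertices, an idea also used in Lin's gap reduction [15].

**Lemma 5.** *Let $J$ be a graph on $m$ vertices with at least one edge, and let $2\le k\le\log\log m$. In time $m^{O(1)}$ one can construct a bipartite graph with $\mathcal L\neq\emptyset$, $|\mathcal R|\ge m^c$ and $|\mathcal L|+|\mathcal R|\le m^{c+2+o(1)}$, such that:*

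1. *if $J$ has a $k$-clique, there is a violator of size $h=m^{o(1)}$;*
2. *otherwise every violator has size greater than $m^{c-1}$.*

**Proof:** Put $p=\binom k2$. We first build an auxiliary bipartite graph.

- Its *right elements* are the pairs $(\mathbf t,a)\in GF(q)^k\times\mathbb A$.
- Its *left elements of type $\{i,j\}$*, for $1\le i<j\le k$, are the tuples $(\mathbf t_{-ij},x_i,x_j,y)$. Here $\mathbf t_{-ij}$ specifies all coordinates of $\mathbf t$ except $i$ and $j$, the vertices $x_i,x_j$ are adjacent in $J$, and $y\in\mathbb A$.

Such a left element is adjacent to the $q^2$ right elements
$$\big(\mathbf t,\ y+g_{t_i}(x_i)+g_{t_j}(x_j)\big),\qquad t_i,t_j\in GF(q).$$

The final graph has $2q^2$ copies of each left element and $2p-1$ copies of each right element, with adjacency inherited. The size bounds hold because $h:=2pq^k=m^{o(1)}$.

*Suppose $x_1,\dots,x_k$ is a clique.* For each $\{i,j\}$ and $\mathbf t_{-ij}$, take the left element with vertices $x_i,x_j$ and $y=\sum_{l\ne i,j}g_{t_l}(x_l)$. There are $pq^{k-2}$ such elements. Their neighbors are the $q^k$ elements $(\mathbf t,\sum_lg_{t_l}(x_l))$. Their copies form a set of size $2pq^k$ with $(2p-1)q^k$ neighbors, which is a violator.

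*Suppose $J$ has no $k$-clique.* Let $Y$ be a set of at most $m^{c-1}$ left elements of the auxiliary graph. It suffices to prove
$$q^2|Y|\le(p-\tfrac12)|N(Y)|.\tag{5}$$
Indeed, a set of copies whose underlying set is $Y$ has at most $2q^2|Y|$ members and exactly $(2p-1)|N(Y)|$ neighbors.

Let $Y_{ij}$ be the part of $Y$ of type $\{i,j\}$. For each fixed $\mathbf t_{-ij}$ and $x_i$, apply (4) to the pairs $(x_j,y)$ that occur in $Y_{ij}$. Then, for each fixed $\mathbf t_{-ij}$ and $t_j$, apply (4) to the resulting pairs $(x_i,y+g_{t_j}(x_j))$. All these sets have size at most $|Y|$. Summing gives
$$|N(Y_{ij})|\ge(1-\eta)^2q^2|Y_{ij}|.\tag{6}$$

Next fix $i$ and $\mathbf t_{-i}$, a choice of all coordinates except $t_i$. Let $\mathcal S_i(\mathbf t_{-i})$ be the set of pairs $(x_i,y+g_{t_j}(x_j))$ arising from members of $Y_{ij}$, for any $j\ne i$, whose coordinates $\mathbf t_{-ij}$ agree with $\mathbf t_{-i}$. Each member of $Y$ contributes at most one pair, so (4) applies to this set.

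Say that a pair $(x,y')$ in this set *reaches* the $q$ elements $(\mathbf t,y'+g_{t_i}(x))$, one for each $t_i$. All of these lie in $N(Y)$. If the set has $\ell$ pairs, then by (4) at least $(1-\eta)q\ell$ elements are reached. Hence at most $\eta q\ell$ elements are reached by two or more pairs. This is at most $2\eta$ times the number of elements reached.

Call a right element *ambiguous* if, for some $i$, it is reached by two pairs of $\mathcal S_i(\mathbf t_{-i})$. Summing over $\mathbf t_{-i}$ and $i$ shows that at most $2k\eta|N(Y)|$ elements are ambiguous.

An unambiguous element cannot lie in all $p$ sets $N(Y_{ij})$. If it did, choose one of its neighbors in each $Y_{ij}$. For each $i$, the chosen neighbors whose type contains $i$ would all name the same vertex $x_i$. The vertices $x_1,\dots,x_k$ would then form a clique.

Together with (6), this gives
$$(1-\eta)^2q^2|Y|\le\sum_{i<j}|N(Y_{ij})|\le(p-1+2k\eta)|N(Y)|.$$
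For large $m$ we have $\eta\le1/(4k^2)$, so $2\eta(k+p)\le\frac12$. Hence $p-1+2k\eta\le(1-2\eta)(p-\frac12)$, and (5) follows. ∎

### D.3 The network

Take the bipartite graph of Lemma 5. Add a set $\mathcal H$ of $3|\mathcal L|$ nodes, one of which is the source, and put $f=|\mathcal L|-1$. Join every two nodes in both directions. The links of a pair have capacity $n^2$ if

- both nodes are in $\mathcal L$,
- both nodes are in $\mathcal R\cup\mathcal H$, or
- the nodes are adjacent in the bipartite graph.

All other links have capacity 1. Then $n=4|\mathcal L|+|\mathcal R|$, so the standing assumptions hold, and $m^c\le n\le m^{c+3}$.

**Lemma 6.** *If $J$ has a $k$-clique, then $U$, $\gamma^*$ and $C_{BB}$ are at most $2hn$. Otherwise all three are at least $m^{c-1}n/2$.*

**Proof:** Suppose there is a violator $Y$ of size $h$. The set $F=(\mathcal L\setminus Y)\cup N(Y)$ has at most $f$ nodes. After its deletion, only links of capacity 1 join $Y$ to the other nodes. So $U\le2hn$, and (1) bounds $C_{BB}$. Taking $W$ to be the links incident on $F$, and $j\in Y$, gives $\gamma^*\le hn$.

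Now suppose there is no clique, and consider a separation $(A,S,F)$. If a link of capacity $n^2$ crosses it, then $z(A,S)\ge2n^2$. Otherwise its two sides are $Y=\mathcal L\setminus F$ and $(\mathcal R\cup\mathcal H)\setminus F$, and $N(Y)\subseteq F$. Thus
$$|\mathcal L|-|Y|+|N(Y)|\le|\mathcal L|-1,$$
so $Y$ is a violator and $|Y|>m^{c-1}$. The other side has at least $n-2|\mathcal L|\ge n/2$ nodes. In both cases $z(A,S)\ge m^{c-1}n$, and so $U\ge m^{c-1}n$.

To bound $\gamma^*$, let $W$ be explained by $F_1\not\ni1$ and by $F_2\not\ni j$. Let $(A,S)$ be a partition of $V$ with $1\in A$ and $j\in S$. Since $|\mathcal H|=3f+3$, there is a node $y\in\mathcal H\setminus(F_1\cup F_2\cup\{1\})$.

- If $y\in S$, the link $(1,y)$ crosses the cut, has capacity $n^2$, and is not in $W$.
- If $y\in A$, then $(A\setminus F_2,S\setminus F_2,F_2)$ is a separation, and none of the links crossing it is in $W$. By symmetry of the capacities, those directed from $A$ to $S$ have total capacity at least $U/2$.

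Hence $\gamma^*\ge m^{c-1}n/2$. Theorem 2 gives $C_{BB}\ge\min(\gamma^*,U/2)\ge m^{c-1}n/2$. ∎

The ratio of the two bounds is $m^{c-1-o(1)}$, while $n\le m^{c+3}$. Since $c$ is arbitrary, this proves the inapproximability statement in Section 5.2. Instances with $k>\log\log m$ are solved directly, as in D.5.

### D.4 A safe algorithm is slow even without faults

The following is a probabilistic form of the cut argument of [14].

**Lemma 7.** *Let $(A,S,F)$ be a separation, let $\tau\ge0$ be an integer, and put $\ell=z(A,S)\tau$. Suppose that $\ell<L$ and that an algorithm has error probability less than $2^{-2\ell-2}$. Run it without faults on a uniformly random input. The probability that all nodes output that input within $\tau$ slots is at most $3/4$.*

**Proof:** Call this event *success*, and suppose its probability exceeds $3/4$. Then more than $2^{L-1}\ge2^\ell$ inputs succeed with probability at least $1/2$.

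The links between $A$ and $S$ have at most $2^\ell$ possible transcripts in $\tau$ slots. For each of these inputs, some transcript therefore occurs together with success with probability at least $2^{-\ell-1}$. Two distinct inputs $x,x'$ share such a transcript $\chi$.

Corrupt $F$. The adversary runs simulated copies of the nodes of $S\cup F$, with input $x$ if they include the source. It feeds them the messages that $A$ sends, and passes to $A$ the messages of the simulated $F$. Independently, it does the same toward $S$, with simulated copies of $A\cup F$ and input $x'$. If the real source is in $A$, its input is $x$; if it is in $S$, its input is $x'$.

The coins of $A$ and of the first simulation define a fault-free execution on $x$. The coins of $S$ and of the second simulation define an independent fault-free execution on $x'$. With probability at least $2^{-2\ell-2}$, both succeed with transcript $\chi$.

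In that event, induction on slots shows that the real nodes of $A$ see the first execution and the real nodes of $S$ see the second. They output $x$ and $x'$, respectively. This contradicts the bound on the error probability. ∎

### D.5 Deciding $k$-Clique

Increase $\alpha$ slightly, if necessary, so that it is rational and still $\alpha+\beta<1$. Choose $c$ with $(c+3)(\alpha+\beta)\le c-3$. For the network of D.3, this gives $n^{\alpha+\beta}\le m^{c-3}$.

Let $(J,k)$ be an instance of $k$-Clique. The cases in which $k<2$ or $J$ has no edges are trivial. If $k>\log\log m$, or $m$ is below a constant, exhaustive search takes time bounded by a function of $k$.

Otherwise, build the network and let the assumed BB algorithm choose $L$. Put
$$\tau=\Big\lfloor\frac{2n^\alpha L}{m^{c-1}n}\Big\rfloor .$$
Simulate the algorithm without faults on a random input, and record whether all nodes output that input within $\tau$ slots. This takes time $m^{O(1)}$.

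If $J$ has no $k$-clique, Lemma 6 and the rate guarantee imply that the algorithm finishes within $\tau$ slots. The simulation then succeeds with probability at least $15/16$.

If $J$ has a $k$-clique, Lemma 6 gives a separation with
$$\ell=z(A,S)\tau\le\frac{4hn^\alpha L}{m^{c-1}}\le\frac{4hL}{m^2n^\beta}\le\frac{L}{2n^\beta}.$$
Thus $\ell<L$ and $2^{-4-L/n^\beta}<2^{-2\ell-2}$. By Lemma 7, the simulation succeeds with probability at most $3/4$.

A constant number of repetitions distinguishes the two cases with bounded error. This is a randomized fixed-parameter algorithm for $k$-Clique. ∎
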